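\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\man}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The geometry learned by a sparse\\ $G$-invariant graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $G$-invariant graph Laplacian ($G$-GL) is built on the full orbits of $N$ points sampled from a manifold with a compact symmetry group~$G$. Its graph is a continuum along the orbits and a random point cloud across them. We ask which geometry this graph has when each orbit has a bounded effective number of neighbors. If the generic orbits have codimension at least three, we prove that the spectrum converges to that of a weighted Laplacian of a different Riemannian metric. This metric preserves lengths along the orbits, stretches them across the orbits, and sends the singular orbits to infinity. For example, a round sphere with the Hopf action is learned as a Berger sphere. We find the bottom of the essential spectrum in each irreducible representation of~$G$, and show that it is determined by the singular orbits alone. We also treat codimension one, where only the motion along the orbits survives, and free actions of codimension two with mean degree above four. Finally, in the absence of singular orbits, we give a correction that undoes the deformation.
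\end{abstract}

\section{Introduction}
Spectral methods infer the geometry of a data set from the low eigenvalues and eigenvectors of a graph Laplacian. When the data have a known symmetry, the graph can be enlarged without further sampling. Let $X=\{x_1,\dots,x_N\}$ be a uniform sample from a $d$-dimensional manifold $\man\subset\C^n$ that is preserved by a compact group $G$ of unitary matrices, of dimension~$d_G$. Rosen, Hoyos, Cheng, Kileel and Shkolnisky~\cite{GGL} take all the points $Ax_i$, $A\in G$, as vertices, with the weights
\begin{equation}\label{eq:W}
W_{ij}(A,B)=e^{-|Ax_i-Bx_j|^2/\epsilon}.
\end{equation}
They show that the resulting normalized $G$-invariant graph Laplacian ($G$-GL), denoted by~$\tilde L$, satisfies
\begin{equation}\label{eq:pointwise}
\frac4\epsilon\tilde Lf=\Delta_\man f+O\Big(\frac1{N^{1/2}\epsilon^{1/2+q/4}}\Big)+O(\epsilon),\qquad q=d-d_G,
\end{equation}
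at a given vertex, with high probability. Here $f$ is smooth and $\Delta_\man\ge0$ is the Laplace--Beltrami operator.

This graph is continuous in $d_G$ directions and discrete in the other~$q$. The estimate~\eqref{eq:pointwise} is informative when each orbit has many neighbors, and then the two kinds of directions behave alike. In this paper, we ask what the $G$-GL learns when
\begin{equation}\label{eq:regime}
N\to\infty,\qquad \frac{N(\pi\epsilon)^{q/2}}{\Vol(\man)}\to\kappa\in(0,\infty).
\end{equation}
If $v(x)$ is the volume of the orbit of $x$, then
\begin{equation}\label{eq:rho}
\rho(x)=\kappa\, v(x)
\end{equation}
is the limiting mean weight from a vertex $x$ to all other orbits, in units of the weight from $x$ to its own orbit. We call $\rho$ the mean degree. Thus, \eqref{eq:regime} is the regime in which the matrices that represent the $G$-GL have, on average, a bounded number of significant entries per row.

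For an ordinary Poisson cloud in Euclidean space, bounded degree only multiplies the limiting Laplacian by a constant~\cite{AV,Fag}. Eigenfunctions and ratios of eigenvalues are unaffected. We show that for the $G$-GL, bounded degree changes the metric. Split the metric of $\man$ as $g^V\oplus g^H$, into its parts tangent and orthogonal to the orbits. Then the $G$-GL learns the metric and the measure
\begin{equation}\label{eq:metric}
g_\kappa=g^V\oplus\frac{g^H}{s(\rho)},\qquad \Big(1+\frac1\rho\Big)dx,
\end{equation}
where $dx$ is the volume of $\man$, and the function $s<1$ depends only on~$q$.

The paper makes four contributions. First, for $q\ge3$ we prove that the eigenvalues of the $G$-GL converge, in each irreducible representation of $G$, to the min-max values of the weighted Laplacian of~\eqref{eq:metric}. The same holds for free actions with $q=2$ and $\rho>4$. Second, we show that $g_\kappa$ is complete on the complement of the singular orbits, and compute the bottom of the resulting essential spectrum. A representation has discrete spectrum exactly when it has no nonzero vector fixed by the identity component of the stabilizer of a singular point. Third, for $q=1$, which is the case in both numerical examples of~\cite{GGL}, we show that the limit detects no motion across the orbits. Fourth, when there are no singular orbits, we undo the deformation and recover the spectrum of $\Delta_\man$ at bounded degree.

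Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the main results and works out examples. Section~\ref{sec:correct} presents the correction, and Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

\section{Related work}\label{sec:related}
The $G$-GL was introduced for planar rotations in~\cite{LS}, and for compact groups in~\cite{GGL,HK}. Recently, Vigder et al.~\cite{Vig} obtained pointwise limits on $\man/G$ for three families of invariant kernels, assuming a free action. The error bounds in these works diverge under~\eqref{eq:regime}.

Spectral convergence is known for Gaussian graph Laplacians~\cite{CW}, and for connection Laplacians~\cite{SW,BIKL}, which resemble the individual blocks of the $G$-GL. In these results the number of neighbors tends to infinity. The same is true of the recent stability theorem of Divol~\cite{Div}, which covers very general spaces and requires at least a logarithmic number of neighbors.

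The closest work on bounded degree comes from stochastic homogenization. Faggionato~\cite{Fag} proved resolvent convergence for long-range walks on stationary point processes in $\R^q$, and the constant in Definition~\ref{def:sigma} is a normalization of the homogenized coefficient there. Spectral homogenization was proved for lattice conductances by Flegel, Heida and Slowik~\cite{FHS}, and for Poisson percolation clusters by Armstrong and Venkatraman~\cite{AV}. Caputo and Faggionato~\cite{CF} showed that with Gaussian weights, a Poisson cloud has a diffusive spectral gap at every intensity if $q\ge3$, and at high but not at low intensity if $q=2$. These models are scalar and stationary, and their limits have constant coefficients. In our problem, a homogenized motion is coupled to a continuous one through a group action, and the intensity vanishes at the singular orbits. These two features produce the new metric and its essential spectrum, respectively.

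Our proofs adapt several known ideas. Correctors and their dual fluxes are classical~\cite{JKO}. Bounding a conductivity by collapsing percolation clusters follows~\cite{FM}, and its vanishing in one dimension is treated in~\cite{CF1}. Interpolation is used to compare discrete and continuous energies in~\cite{BIK,CW}. Rescaling one of the two summands of $g^V\oplus g^H$ by a constant is the canonical variation of a Riemannian submersion~\cite{BB}. Locating the essential spectrum by the behavior at infinity is the decomposition principle~\cite{DL}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Orbits and their energies}
Throughout, $\man\subset\C^n$ is smooth, compact, connected and without boundary, and $d_G,q\ge1$. The points $x_i$ are independent and uniform on $\man$, and \eqref{eq:regime} holds. As in~\cite{GGL}, almost every point of $\man$ is assumed to be \emph{free}, that is, to have a trivial stabilizer. We write $\ip\cdot\cdot$ for the real part of the Hermitian product, and give the Lie algebra $\mathfrak g$ the Frobenius norm. Constants $c,C>0$ do not depend on~$N$. We use the slice theorem~\cite{Bre}: the exponential map identifies a neighborhood of an orbit, equivariantly, with a neighborhood of the zero section in its normal bundle. In particular, the free points form an open set.

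Let $v(x)$ be the volume of $G$ in the metric pulled back by $A\mapsto Ax$. It is a constant multiple of $|T_1x\wedge\dots\wedge T_{d_G}x|$, where $\{T_j\}$ is a basis of~$\mathfrak g$. Hence $v$ is Lipschitz, and it is $G$-invariant. The \emph{singular set} is $\Sigma=\{v=0\}$, and we put $\man_0=\man\setminus\Sigma$. On $\man_0$, the gradient splits into a vertical part $\nabla^V$, tangent to the orbit, and a horizontal part $\nabla^H$, orthogonal to it.

Let $U^\ell$, $\ell\in\mathcal I_G$, be the irreducible unitary representations of $G$, of dimensions~$d_\ell$. A map $f$ into $\C^{d_\ell}$ is \emph{equivariant} if $f(Ax)=U^\ell(A)f(x)$.

\begin{definition}\label{def:Q}
For $x\in\man$ and $b\in\C^{d_\ell}$, let $Q_x(b)$ be the squared Hilbert--Schmidt norm of the map $Tx\mapsto dU^\ell(T)b$, $T\in\mathfrak g$, on the tangent space of the orbit at~$x$. If this map is not well defined, put $Q_x(b)=\infty$. Set
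\[
\nu_\ell(x)=\min_{|b|=1}Q_x(b),\qquad \Lambda_\ell=\inf_{x\in\Sigma}\nu_\ell(x),
\]
with $\Lambda_\ell=\infty$ if $\Sigma$ is empty.
\end{definition}

For an equivariant $f$, we have $|\nabla^Vf(x)|^2=Q_x(f(x))$ on~$\man_0$. Note that $Q_x(b)<\infty$ exactly when $b$ is fixed by the identity component of the stabilizer of~$x$.

\subsection{The blocks of the $G$-GL}
Let $\eta$ be the Haar probability measure and $\Gamma=\{1,\dots,N\}\times G$. Let $W$ be the operator on $L^2(\Gamma)$ with kernel~\eqref{eq:W}, and $D_{ii}=\sum_j\int W_{ij}(I,A)\,d\eta(A)$. Then $L=D-W$, $\tilde L=D^{-1}L$, and
\begin{equation}\label{eq:form}
\ip u{Lu}=\frac12\sum_{i,j}\iint W_{ij}(A,B)\,|u(i,A)-u(j,B)|^2\,d\eta(A)\,d\eta(B).
\end{equation}
By \emph{block~$\ell$} we mean the space of functions $u(i,A)=U^\ell(A)u_i$ with $u_i\in\C^{d_\ell}$. The operator $\tilde L$, applied to each component, preserves this space, and acts on it as the complex conjugate of the matrix $S^\ell$ of~\cite{GGL}. Its eigenvalues $\tilde\lambda_{1,\ell}\le\tilde\lambda_{2,\ell}\le\cdots$ are the min-max values of $\ip u{Lu}/\ip u{Du}$ on the block. By the Peter--Weyl theorem, these numbers, each repeated $d_\ell$ times, are all the eigenvalues of~$\tilde L$.

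\subsection{The conductivity of a Poisson cloud}
\begin{definition}\label{def:sigma}
Let $\E_0$ denote expectation for a Poisson process $\omega$ on $\R^q$ of intensity $\rho\pi^{-q/2}$, with a point added at the origin. Define
\begin{equation}\label{eq:sigma}
\sigma(\rho)=\frac2\rho\,\inf_\chi\ \E_0\sum_{\xi\in\omega}e^{-|\xi|^2}\big(\xi_1+\chi(\omega-\xi)-\chi(\omega)\big)^2,
\end{equation}
where $\chi$ ranges over bounded measurable real functions. Put
\[
w(\rho)=1+1/\rho,\qquad s(\rho)=\sigma(\rho)/w(\rho).
\]
We call $\rho>0$ \emph{admissible} if $q\ge3$, or if $q=2$ and $\rho>4$.
\end{definition}

\begin{lemma}\label{lem:sigma}
\begin{enumerate}
\item We have $\sigma\le1$ and $\sigma(\rho)\le C\exp(-c\rho^{-2/q})$. If $q=1$, then $\sigma\equiv0$.
\item On the admissible range, $\sigma$ is positive and continuous, and $\sigma(\rho)\to1$ as $\rho\to\infty$.
\end{enumerate}
\end{lemma}
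Appendix~\ref{app:cell} contains the proof. Through~\eqref{eq:rho}, we also regard $\sigma$, $w$ and $s$ as functions on~$\man_0$.

\section{The limit of the sparse $G$-GL}\label{sec:main}
Our main results hold under the condition
\begin{equation}\label{H}\tag{H}
q\ge3,\qquad\text{or}\qquad q=2,\ \text{every point is free, and }\min_\man\rho>4 .
\end{equation}

\subsection{The limiting operator}
\begin{definition}
Let $\|f\|_w^2=\int_{\man_0}|f|^2w\,dx$ and
\begin{equation}\label{eq:limitform}
\En(f)=\int_{\man_0}\big(|\nabla^Vf|^2+s\,|\nabla^Hf|^2\big)\,w\,dx .
\end{equation}
Under~\eqref{H}, this form is closed on the set of $f\in H^1_{\rm loc}(\man_0)$ for which both integrals are finite. We denote its operator by $\Delta_\kappa$ for scalar functions, and by $\Delta_\kappa^\ell$ for equivariant maps into~$\C^{d_\ell}$. The min-max values of $\Delta_\kappa^\ell$ are
\[
\lambda_{k,\ell}=\inf_{\dim\mathcal F=k}\ \max_{0\ne f\in\mathcal F}\ \En(f)/\|f\|_w^2 .
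\]
\end{definition}

Thus, $\Delta_\kappa$ is the weighted Laplacian of~\eqref{eq:metric}. The sequence $(\lambda_{k,\ell})_k$ lists the eigenvalues below the essential spectrum. If there are only finitely many, its remaining terms equal the bottom of the essential spectrum.

\begin{theorem}\label{thm:geometry}
Assume~\eqref{H}. The continuous Riemannian metric $g_\kappa$ is complete on~$\man_0$. For every $\ell$, the smooth equivariant maps with compact support in $\man_0$ are a form core for $\Delta_\kappa^\ell$, and
\[
\inf\operatorname{spec}_{\rm ess}\Delta^\ell_\kappa=\Lambda_\ell .
\]
In particular, $\Delta_\kappa^\ell$ has discrete spectrum if and only if, for every $x\in\Sigma$, the identity component of the stabilizer of $x$ fixes no nonzero vector of~$\C^{d_\ell}$.
\end{theorem}
We prove Theorem~\ref{thm:geometry} in Appendix~\ref{app:geometry}. Small orbits are rarely sampled, so the conductivity across them vanishes faster than any power of their volume. This puts $\Sigma$ at infinite distance. A function can escape towards $\Sigma$ at no horizontal cost, and only its vertical energy can prevent it from doing so.

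\subsection{Convergence of the $G$-GL}
To compare eigenvectors with functions on $\man$, we use the normalizing constant $c_N=\Vol(\man)^2N^{-2}(\pi\epsilon)^{-d/2}$ and the interpolant
\begin{equation}\label{eq:interp}
\bar u(z)=\frac{\sum_i\int e^{-2|z-Ax_i|^2/\epsilon}\,u(i,A)\,d\eta(A)}{\sum_i\int e^{-2|z-Ax_i|^2/\epsilon}\,d\eta(A)},\qquad z\in\man .
\end{equation}

\begin{theorem}\label{thm:main}
Assume~\eqref{H}, and fix $k\ge1$ and $\ell\in\mathcal I_G$. The following limits hold in probability.
\begin{enumerate}
\item $\frac4\epsilon\tilde\lambda_{k,\ell}\to\lambda_{k,\ell}$.
\item Suppose that $\lambda_{k,\ell}<\Lambda_\ell$. Let $u$ be a $k$-th eigenvector in block $\ell$, with $c_N\ip u{Du}=1$. For every compact $K\subset\man_0$, the $L^2(K)$-distance from $\bar u$ to the set $\{f:\Delta_\kappa^\ell f=\lambda_{k,\ell}f,\ \|f\|_w=1\}$ tends to zero.
\item The $k$-th smallest eigenvalue of $\frac4\epsilon\tilde L$, counted with multiplicity over all blocks, tends to the $k$-th min-max value of~$\Delta_\kappa$.
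\end{enumerate}
\end{theorem}
Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The asymmetry in~\eqref{eq:limitform} can be seen in the random walk generated by the $G$-GL. Each step has the same Gaussian spread along the orbits, whichever orbit it lands on. Across the orbits, the walk is slowed by steps that stay on the same orbit and by the gaps in the sample. Thus, only the horizontal coefficient is reduced.

With probability one, no data point lies in $\Sigma$. Nevertheless, if $\Sigma$ is not empty, then $\Lambda_\ell=0$ for the trivial representation, so every fixed scaled eigenvalue of that block tends to zero. Blocks with $\Lambda_\ell=\infty$, built from the same data, converge to a discrete spectrum.

In codimension one, the horizontal term disappears everywhere. The proof of the next theorem is in Appendix~\ref{app:rest}.

\begin{theorem}\label{thm:one}
If $q=1$, then for every $\kappa\in(0,\infty)$, every $\ell$, and every fixed $k$,
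\[
\frac4\epsilon\tilde\lambda_{k,\ell}\to\min_{x\in\man}\nu_\ell(x)\qquad\text{in probability.}
\]
\end{theorem}

\subsection{Examples}
\emph{The Hopf action.} Let $G=\{e^{i\theta}I\}$ act on $S^{2n-1}\subset\C^n$. Here $q=2n-2$, and $\rho=\lim\,(n-1)!\,N\epsilon^{n-1}$ is constant. Assume that $n\ge3$, or that $n=2$ and $\rho>4$. Then $g_\kappa$ is a Berger metric, and the limiting eigenvalue on harmonic polynomials of bidegree $(j,k)$ is
\[
(j-k)^2+s(\rho)\big[(j+k)(j+k+2n-2)-(j-k)^2\big].
\]
On $S^3$, the eigenvalue $8$ of multiplicity nine splits into $8s$, of multiplicity three, and $4+4s$, of multiplicity six. No rescaling of $\tilde L$ removes this splitting.

The order of the eigenfunctions can change as well. If $n\ge3$ and $\rho<1/(2n+1)$, then $s\le\rho/(1+\rho)$ gives $4ns<1+(2n-2)s$. With probability tending to one, the first $n^2-1\ge2n$ nonconstant eigenfunctions are then $G$-invariant, and hence orthogonal to the coordinate functions. Projecting the coordinates on the first $2n$ of them, as in the denoising procedure of~\cite[Section~5]{GGL}, maps every data point to the origin.

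\emph{Singular orbits.} Let $SU(2)$ act on the first factor of $\C^2\times\R^q$, and let $\man$ be the unit sphere, with $q\ge3$. The singular orbits are fixed points. Hence the trivial block collapses, while every other block has a discrete limit. For the diagonal torus $\mathbb T^n$ acting on $S^{2n-1}$, $n\ge4$, we have $\nu_\ell(z)=\sum_{\ell_j\ne0}\ell_j^2/|z_j|^2$. Block $\ell\in\mathbb Z^n$ has a discrete limit exactly when all its entries are nonzero.

\emph{Codimension one.} For $SU(2)$ on $S^4$ and $\mathbb T^2$ on $S^3$, the limits in Theorem~\ref{thm:one} are $4\ell(\ell+1)$ and $(|\ell_1|+|\ell_2|)^2$, respectively, for all~$k$. This does not conflict with the accurate spectrum computed for $\mathbb T^2$ in~\cite{GGL}, where $N=5000$ and $\rho\approx780$ on the largest orbit.

\section{Recovering the Laplace--Beltrami spectrum}\label{sec:correct}
Dividing the weights by $\sigma$ restores the horizontal term of~\eqref{eq:limitform}, but leaves too much vertical energy. The excess can be subtracted, because $Q_{x_i}$ is determined by $x_i$ and the known action. Write $\sigma_i$ and $w_i$ for the values at~$x_i$, and define on block $\ell$
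\begin{equation}\label{eq:corrected}
\mathcal R(u)=\frac{\frac4\epsilon\ip u{L^\sharp u}-\sum_iD_{ii}\,(\sigma_i^{-1}-w_i^{-1})\,Q_{x_i}(u_i)}{\sum_iD_{ii}\,w_i^{-1}|u_i|^2},
\end{equation}
where $\ip u{L^\sharp u}$ is the form~\eqref{eq:form} with $W_{ij}$ replaced by $W_{ij}/\sqrt{\sigma_i\sigma_j}$.

\begin{theorem}\label{thm:correct}
Assume~\eqref{H} and $\Sigma=\emptyset$. For all $k$ and $\ell$, the $k$-th min-max value of $\mathcal R$ converges in probability to the $k$-th eigenvalue of $\Delta_\man$ on equivariant maps into~$\C^{d_\ell}$.
\end{theorem}
The proof is in Appendix~\ref{app:rest}. The corrected eigenvalue problem has the same size as the original one, and its off-diagonal blocks are only rescaled. Its additional inputs are the universal function $\sigma$ and the number $\Vol(\man)$.

\section{Summary and future work}\label{sec:summary}
At bounded mean degree, the $G$-GL learns the complete metric~\eqref{eq:metric} in place of the metric of the data manifold. The singular orbits decide which of its blocks have a discrete limit. When there are no singular orbits, the known group action suffices to undo the deformation.

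We have not treated $q=2$ when the action is not free or $\min\rho\le4$. The results of~\cite{CF} suggest that some condition on $\rho$ is needed there, but we do not claim that $4$ is sharp. We also give no convergence rates. It would be useful to obtain them, for instance by the methods of~\cite{AV}, and to extend the correction to actions with singular orbits.

\appendix
\section{Proof of Lemma~\ref{lem:sigma}}\label{app:cell}
We use the Mecke formula~\cite{LP}: for a Poisson process of intensity $\iota$, we have $\E\sum_{\xi\in\omega}F(\omega,\xi)=\iota\int\E F(\omega\cup\{\xi\},\xi)\,d\xi$.

\subsection{Upper bounds}
Taking $\chi=0$ gives $\sigma\le1$. Next, join points at distance at most $R$, and let $\chi(\omega)$ be the first coordinate of the barycenter of the cluster of the origin. The clusters are finite in both cases below. The summand in~\eqref{eq:sigma} vanishes if $0$ and $\xi$ lie in the same cluster. Otherwise $|\xi|>R$, and deleting either point does not change the cluster of the other. The Mecke formula gives
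\[
\sigma\le C\int_{|\xi|>R}e^{-|\xi|^2}\big(|\xi|^2+\E_0\chi^2\big)\,d\xi .
\]
An unbounded $\chi$ is allowed here, by truncation and dominated convergence.

Choose $R=c\rho^{-1/q}$ so that a ball of radius $R$ contains $1/2$ a point on average. The expected number of self-avoiding paths of $j$ steps from the origin is at most $2^{-j}$. Hence $\E_0\chi^2\le CR^2$ and $\sigma\le Ce^{-R^2/2}$. If $q=1$, a cluster cannot cross an empty interval $(jR,(j+1)R]$, so $\E_0\chi^2\le CR^2e^{2\rho R}$ for every~$R$. Letting $R\to\infty$ gives $\sigma=0$. This proves part~1.

\subsection{Correctors and fluxes}
Let $\omega$ now be the Poisson process without the added point. For $\xi\in\omega$ and $z\in\R^q$, put
\begin{equation}\label{eq:model}
p_\xi(z)=2^{q/2}\rho^{-1}e^{-2|\xi-z|^2},\qquad p(z)=\sum_\xi p_\xi(z),\qquad\theta_\xi(z)=p_\xi(z)/p(z).
\end{equation}
We omit $z$ when $z=0$. The Mecke formula gives $\E p^2=1+1/\rho=w$. Let $P=\sum p_\xi e^{|\xi|^2/2}$ and $Z=p^{-2}(1+\sum\theta_\xi|\xi|^2)$. By Jensen's inequality,
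\begin{equation}\label{eq:Z}
Z\le p^{-2}\big(1+2\log(P/p)\big)\le C_\tau P^\tau p^{-2-\tau}\qquad\text{for every }\tau>0 .
\end{equation}
All moments of $P$ are finite. If $r$ is the distance from the origin to $\omega$, then $p\ge ce^{-2r^2}$ and $\Prob(r>t)=e^{-c_q\rho t^q}$, with $c_2=1$. Therefore, $\E Z^m<\infty$ for some $m>1$, locally uniformly in admissible~$\rho$.

Let $\mathcal K$ be the Hilbert space of real fields $F(\omega,\xi)$, $\xi\in\omega$, modulo those independent of $\xi$, with
\[
\|F\|^2=4\,\E\big[p^2\Var_\theta F\big]=2\,\E\sum_{\xi,\xi'}p_\xi p_{\xi'}\big(F(\xi')-F(\xi)\big)^2 .
\]
Under the pairing $\E\sum_\xi JF$, its dual consists of the fields $J$ with $\sum_\xi J=0$ and $\|J\|_*^2=\E\sum_\xi J^2/(4p\,p_\xi)<\infty$. Call $F$ a \emph{cocycle} if $F(\omega,\xi')-F(\omega,\xi)=\Psi(\omega-\xi,\xi'-\xi)$ almost surely, for some~$\Psi$. In this case, the Mecke formula gives $\|F\|^2=\frac2\rho\E_0\sum_\xi e^{-|\xi|^2}\Psi(\omega,\xi)^2$.

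Let $\mathcal K_0$ be the closure of the fields $\chi(\omega-\xi)$ with $\chi$ bounded. A bounded function is \emph{local} if it depends only on the points in some fixed ball. By martingale convergence, local $\chi$ give a dense subspace of~$\mathcal K_0$. Let $\Theta_\alpha$ be the projection of the coordinate field $\xi_\alpha$ on $\mathcal K_0^\perp$. By~\eqref{eq:sigma} and rotation invariance,
\begin{equation}\label{eq:Theta}
\ip{\Theta_\alpha}{\Theta_\beta}=\sigma\,\delta_{\alpha\beta},\qquad 1\le\alpha,\beta\le q.
\end{equation}

We use two kinds of dual fields. The first is
\[
J^0_\alpha(\xi)=\partial_{z_\alpha}\theta_\xi(0)=4\theta_\xi\Big(\xi_\alpha-\sum_{\xi'}\theta_{\xi'}\xi'_\alpha\Big),
\]
which satisfies $\|J^0_\alpha\|_*^2\le4\E Z$. The second consists of the \emph{cycle fields}, which are the finite sums of fields $\Xi$ defined by
\begin{equation}\label{eq:cycle}
\sum_\xi\Xi(\xi)F(\xi)=\sum_{\xi,\xi'}\psi(\xi)\,\phi(\omega-\xi,\xi'-\xi)\,\big(F(\xi')-F(\xi)\big)\quad\text{for all }F.
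\end{equation}
Here $\psi\in C_c(\R^q)$ has integral zero, and $\phi$ is local and vanishes when its second argument is large.

\begin{lemma}\label{lem:cell}
There are local $\chi_1,\dots,\chi_q$ for which the Gram matrix $\mathsf B$ of the fields $\xi_\alpha+\chi_\alpha(\omega-\xi)$ is arbitrarily close to $\sigma I$. If $\rho$ is admissible, then $\sigma>0$, and there are cycle fields $\Xi_1,\dots,\Xi_q$ for which the dual Gram matrix $\mathsf G$ of the fields $J^0_\alpha+\Xi_\alpha$ is arbitrarily close to $\sigma^{-1}I$. Moreover, $\sigma^{-1}=\inf_\Xi\|J^0_1+\Xi\|_*^2$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:Theta}. Let $\rho$ be admissible, and put $m_\alpha(F)=\E\sum J^0_\alpha F$. For a cocycle $F$, let $\bar F(z)=\sum_\xi\theta_\xi(z)F(\xi)$. Since $\sum p_\xi F(\xi)^2<\infty$, the Cauchy--Schwarz inequality shows that this series converges locally uniformly with its derivatives. The gradient of $\bar F$ is stationary and integrable, with mean~$m(F)$. An integrable stationary function has increments of mean zero. Applying this to $\bar F$ for $F=\chi(\omega-\xi)$, and to $\bar F(z)-z_\beta$ for $F=\xi_\beta$, we get
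\[
m=0\text{ on }\mathcal K_0,\qquad m_\alpha(\xi_\beta)=\delta_{\alpha\beta}.
\]
In particular, $m_1(\Theta_1)=1$, so $\sigma>0$.

We claim that a cocycle with $m(F)=0$ lies in~$\mathcal K_0$. Translations in any fixed direction are ergodic. By the mean ergodic theorem, $(\bar F(Rz)-\bar F(0))/R\to0$ in $L^1$ for each $z$, and its $L^1$ norm is at most $C|z|$. Hence, almost surely along a sequence $R\to\infty$,
\begin{equation}\label{eq:sublinear}
R^{-q-1}\int_{|z|\le2R}|\bar F(z)-\bar F(0)|\,dz\to0 .
\end{equation}
Let $\mu$ be a smooth probability density supported in the unit ball, let $\mu_R=R^{-q}\mu(\cdot/R)$, and let $[\cdot]_R$ denote truncation to $[-R,R]$. The field
\[
F_R(\xi)=\int\mu_R(z-\xi)\,[F(\xi)-\bar F(z)]_R\,dz
\]
is a bounded function of $\omega-\xi$, so it lies in~$\mathcal K_0$. Its increments are
\begin{align*}
F_R(\xi')-F_R(\xi)={}&\int\mu_R(z-\xi')\big([F(\xi')-\bar F(z)]_R-[F(\xi)-\bar F(z)]_R\big)dz\\
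&+\int\big(\mu_R(z-\xi')-\mu_R(z-\xi)\big)[F(\xi)-\bar F(z)]_R\,dz .
\end{align*}
The two terms are bounded by $|F(\xi')-F(\xi)|$ and $C|\xi'-\xi|$. By~\eqref{eq:sublinear}, they tend to $F(\xi')-F(\xi)$ and to zero. Dominated convergence gives $F_R\to F$ in $\mathcal K$, which proves the claim. Applying it to $F-\sum_\beta m_\beta(F)\xi_\beta$, we obtain
\begin{equation}\label{eq:represent}
m_\alpha(F)=\sigma^{-1}\ip F{\Theta_\alpha}\qquad\text{for every cocycle }F .
\end{equation}

Next, the expectation of~\eqref{eq:cycle} equals
\[
\rho\pi^{-q/2}\int\psi(z)\,\E_0\sum_\xi\phi(\omega,\xi)\big[F(\omega+z,\xi+z)-F(\omega+z,z)\big]\,dz .
\]
This vanishes for all $\psi$ and $\phi$ exactly when the bracket is almost everywhere independent of $z$, that is, when $F$ is a cocycle. Thus, a functional that annihilates all cocycles is a limit of cycle fields. By~\eqref{eq:represent}, this applies to $\sigma^{-1}\ip\cdot{\Theta_\alpha}-J^0_\alpha$, and the claim about $\mathsf G$ follows from~\eqref{eq:Theta}. Lastly, every $J^0_1+\Xi$ takes the value $1$ on $\Theta_1$, so its squared norm is at least~$\sigma^{-1}$.
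\end{proof}

We also need this model in non-orthonormal coordinates. For a positive definite matrix $\gamma$, the \emph{model $(\rho,\gamma)$} is obtained by using the squared norm $\xi^T\gamma\xi$ in~\eqref{eq:model} and multiplying the intensity by $\sqrt{\det\gamma}$. We keep $J^0_\alpha=\partial_{z_\alpha}\theta_\xi(0)$. For fixed $\chi_\alpha$ and $\Xi_\alpha$, the matrix $\mathsf B$ is continuous in $(\rho,\gamma)$, and so is $\mathsf G$ for admissible~$\rho$. Indeed, the law of the process on a bounded set is continuous in total variation, and the Gaussian sums have uniformly small tails, so the integrands converge in law. They are bounded by $CP^2$ and $C(Z+p^2)$, respectively, and hence are uniformly integrable. For the second bound, note that a cycle field involves at most $Cp$ points, each with $p_\xi\ge c$.

By Lemma~\ref{lem:cell}, both $\sigma$ and $\sigma^{-1}$ are infima of continuous functions on the admissible range. Therefore, $\sigma$ is continuous there. Finally,
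\[
1\le\sigma^{-1}\le\|J_1^0\|_*^2=4\,\E[p^{-2}\Var_\theta\xi_1].
\]
As $\rho\to\infty$, we have $p\to1$ and $\Var_\theta\xi_1\to1/4$ in probability. For $\rho\ge5$, both $p$ and $P$ are averages of copies with a parameter in $[5,10]$. Jensen's inequality and~\eqref{eq:Z} then give uniform integrability, so $\sigma\to1$. This proves part~2.

\section{Proof of Theorem~\ref{thm:geometry}}\label{app:geometry}
By Lemma~\ref{lem:sigma}, $s\le Cv^2$. Since $v$ is invariant and Lipschitz, $\log v$ has bounded gradient in the metric~$g_\kappa$. It is also proper on $\man_0$, so $g_\kappa$ is complete. Let $\zeta$ be smooth, with $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$. Then $s|\nabla\zeta(v/\tau)|^2\le C\mathbf 1_{\{v\le2\tau\}}$, so $\zeta(v/\tau)f\to f$ in the form norm as $\tau\to0$. Mollifying and averaging over $G$ gives the claim about the core.

For $\delta>0$, put $Q_x^\delta(b)=\sum_j|dU^\ell(T_j)b|^2$, where $\{T_j\}$ is an orthonormal basis of $\mathfrak g$ for the quadratic form $|Tx|^2+\delta|T|^2$. This function is continuous in $(x,b)$, and increases to $Q_x(b)$ as $\delta\downarrow0$. If $\Lambda<\Lambda_\ell$, the compact sets $\{(x,b):v(x)\le\delta,\ |b|=1,\ Q^\delta_x(b)\le\Lambda\}$ decrease to the empty set. Hence there is $\delta>0$ such that
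\begin{equation}\label{eq:barrier}
Q_x(b)\ge Q^\delta_x(b)\ge\Lambda|b|^2\qquad\text{whenever }v(x)\le\delta .
\end{equation}
By Rellich's theorem, an orthonormal sequence $f_j$ of bounded energy tends to zero in $L^2_{\rm loc}(\man_0)$. Thus, $\liminf\En(f_j)\ge\Lambda$, and the essential spectrum lies in $[\Lambda_\ell,\infty)$.

For the converse, let $x_0\in\man$ satisfy $\nu_\ell(x_0)<\infty$, and let $G_0$ be its stabilizer. The subspace $V_0=\{b:Q_{x_0}(b)=\nu_\ell(x_0)|b|^2\}$ is $G_0$-invariant. Since free points are dense, some unit vector of $T_{x_0}\man$ normal to the orbit has a free $G_0$-orbit. A bump function around this orbit gives a nonzero smooth $G_0$-equivariant map $\phi$ from the normal space to $V_0$, supported on free vectors of length between $1/2$ and~$2$. For small $r$, define
\[
f_r(A\exp_{x_0}\mathbf n)=U^\ell(A)\,\phi(\mathbf n/r),
\]
extended by zero. This map is smooth, equivariant and supported in~$\man_0$. It satisfies $|\nabla f_r|\le C/r$ and, since $w\ge1$, also $\|f_r\|_w^2\ge cr^d$. The projection $A\exp_{x_0}\mathbf n\mapsto Ax_0$ is equivariant, and its differential has norm at most $1+O(r)$ on the support. Hence $|Tx_0|\le(1+O(r))|Tx|$ at $x=\exp_{x_0}\mathbf n$, which yields
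\begin{equation}\label{eq:bump}
|\nabla^Vf_r|^2\le(1+O(r))\,\nu_\ell(x_0)\,|f_r|^2 .
\end{equation}
If $x_0\in\Sigma$, then $\rho\le Cr$ on the support, and Lemma~\ref{lem:sigma} gives $\int\sigma|\nabla^Hf_r|^2=o(r^d)$. Taking $r=5^{-j}$, we obtain disjointly supported maps whose Rayleigh quotients are at most $\nu_\ell(x_0)+o(1)$. Thus, the bottom of the essential spectrum is at most $\nu_\ell(x_0)$ for every $x_0\in\Sigma$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first write the energy as an integral of variances, and split it exactly into a vertical and a horizontal part. A Cram\'er--Rao inequality bounds the vertical part on all of $\man$, including~$\Sigma$. The horizontal part is then compared with the model of Appendix~\ref{app:cell}. Throughout, $h=\sqrt\epsilon$ and $U=U^\ell$. Condition~\eqref{H} is assumed only where stated.

\subsection{The energy as a variance}
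For $z\in\man$, define
\[
p_i(z)=\frac{\Vol(\man)}{N(\pi\epsilon/2)^{d/2}}\int e^{-2|z-Ax_i|^2/\epsilon}d\eta(A),\qquad p=\sum_ip_i,\qquad\theta_i=p_i/p .
\]
Let $E_z$, $\Var_z$ and $\Cov_z$ refer to the probability measure on $\Gamma$ with density proportional to $e^{-2|z-Ax_i|^2/\epsilon}$. Put $Y=(Ax_i-z)/h$. Then $\bar u(z)=E_zu$, and we write $\tilde u_i(z)=E_z[u\mid i]$. Define
\[
e(u)=\frac4\epsilon p^2\Var_zu,\qquad\En_N(u)=\int_\man e(u)\,dz,\qquad\|u\|_N^2=\int_\man p^2E_z|u|^2\,dz .
\]
Note that
\begin{equation}\label{eq:mass}
\|u\|_N^2=\int_\man p^2|\bar u|^2\,dz+\frac\epsilon4\En_N(u).
\end{equation}
The law of total variance gives $e=e^V+e^H$, where
\[
e^V=\frac4\epsilon p^2E_z|u-\tilde u_i|^2,\qquad e^H=\frac4\epsilon p^2\sum_i\theta_i|\tilde u_i-\bar u|^2 .
\]

\begin{lemma}\label{lem:factor}
Uniformly over all data sets and all vector-valued $u\in L^2(\Gamma)$,
\[
c_N\ip u{Du}=(1+o(1))\|u\|_N^2,\qquad\tfrac4\epsilon c_N\ip u{Lu}=(1+o(1))\En_N(u)+o(1)\|u\|_N^2 .
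\]
\end{lemma}
\begin{proof}
Expand $\|u\|_N^2$ and $\En_N(u)$ as integrals over pairs of vertices $x,x'$, and use
\[
2|z-x|^2+2|z-x'|^2=|x-x'|^2+4\big|z-\tfrac{x+x'}2\big|^2 .
\]
We get the two left-hand sides, with each weight multiplied by
\begin{equation}\label{eq:factor}
(\pi\epsilon/4)^{-d/2}\int_\man e^{-4|z-(x+x')/2|^2/\epsilon}dz .
\end{equation}
This factor is bounded. If $|x-x'|\le\epsilon^{1/3}$, the midpoint is within $O(\epsilon^{2/3})=o(h)$ of $\man$, and the factor is $1+o(1)$. All other weights are at most $\exp(-\epsilon^{-1/3})$. Since $D_{ii}\ge ch^{d_G}$ and $N\le Ch^{-q}$, they contribute $o(1)c_N\ip u{Du}$ to either form.
\end{proof}

\subsection{The vertical energy}
\begin{lemma}\label{lem:CR}
Let $u$ lie in block $\ell$, let $z\in\man$, and let $\delta>0$ satisfy $\delta\ge h|z|E_z|Y|$. Then $e^V(u)(z)\ge p(z)^2\,Q_z^\delta(\bar u(z))$.
\end{lemma}
\begin{proof}
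Given $i$, the density of $A$ is proportional to $\exp(\frac4\epsilon\ip z{Ax_i})$. Its logarithmic derivative along the flow $A\mapsto e^{tT}A$ is $\mathsf s_T=\frac4\epsilon\ip z{TAx_i}$. Integrating by parts on $G$, and then averaging over $i$, gives
\begin{gather*}
E_z[\mathsf s_T\mid i]=0,\qquad E_z[\mathsf s_T(u-\tilde u_i)]=-dU(T)\bar u,\\
E_z\mathsf s_T^2=\frac4\epsilon E_z\ip{Tz}{TAx_i}\le\frac4\epsilon\big(|Tz|^2+\delta|T|^2\big).
\end{gather*}
Let $\{T_j\}$ be the basis that defines $Q_z^\delta$. Expanding the square, we find
\[
0\le E_z\Big|u-\tilde u_i+\frac\epsilon4\sum_j\mathsf s_{T_j}\,dU(T_j)\bar u\Big|^2\le E_z|u-\tilde u_i|^2-\frac\epsilon4Q_z^\delta(\bar u).\qedhere
\]
\end{proof}

\subsection{Moment bounds}
Put $P=pE_ze^{|Y|^2/2}$ and $Z=p^{-2}(1+E_z|Y|^2)$. These satisfy~\eqref{eq:Z}. Let $\Omega_N$ be the event that $X$ is $N^{-1/(2d)}$-dense in~$\man$. Its probability tends to one.

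\begin{lemma}\label{lem:moments}
On $\Omega_N$, we have $\sup_{z\in\man}hE_z|Y|\to0$. If $K\subset\man_0$ is compact and invariant, then all moments of $P(z)$ are bounded uniformly in $z\in K$ and large~$N$. Under~\eqref{H}, so is $\E[\mathbf 1_{\Omega_N}Z(z)^m]$, for every $m$ if $q\ge3$, and for some $m>1$ if $q=2$.
\end{lemma}
\begin{proof}
Let $r_i=\dist(z,Gx_i)/h$ and $r=\min_ir_i$. The prefactor in $p_i$ is comparable to $h^{-d_G}$. Integrating over a ball of radius $ch$ in $G$ gives
\begin{equation}\label{eq:plower}
p(z)\ge ce^{-2(r+1)^2}\qquad\text{for all }z\in\man .
\end{equation}
Also $P\le CNh^{-d_G}$. Hence $E_z|Y|^2\le2\log(P/p)\le C\log N+4(r+1)^2$, which gives the first claim.

For $z\in K$, the map $A\mapsto A^{-1}z$ is uniformly bi-Lipschitz on balls of a fixed radius in~$G$. Thus, $\eta\{A:|z-Ax|\le t\}\le Ct^{d_G}$ for all $x$ and~$t$. By covering and packing the orbit, the $t$-neighborhood of $Gz$ in $\man$ has volume comparable to $t^q$ for $t\le\operatorname{diam}\man$. The first fact gives
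\begin{equation}\label{eq:Pupper}
p_i\,E_z\big[e^{|Y|^2/2}\mid i\big]\le Ce^{-r_i^2}.
\end{equation}
The second gives $\E e^{-r_i^2}\le C/N$. As the variables $e^{-r_i^2}\in[0,1]$ are independent, their sum has a bounded exponential moment. This bounds the moments of~$P$.

The second fact also gives $\Prob(r>t)\le e^{-ct^q}$. For a free action with $q=2$, the volume of the $t$-neighborhood is $(1+o(1))\pi v(z)t^2$ as $t\to0$, uniformly in~$z$. Under~\eqref{H}, there is then $\rho'>4$ with $\Prob(\Omega_N\cap\{r>t\})\le e^{-\rho't^2}$ for all $t$ and large~$N$. In both cases, the claim about $Z$ follows from~\eqref{eq:plower}, \eqref{eq:Z} and H\"older's inequality.
\end{proof}

\subsection{The local limit}\label{sec:local}
A \emph{chart} is a map $y$ from an open set $O\subset\R^q$ to $\man$, such that $(A,t)\mapsto Ay(t)$ is a diffeomorphism from $G\times O$ onto an open set. By the slice theorem, a chart passes through every free point. Write
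\[
\partial_\alpha y=H_\alpha+\mathcal A_\alpha y,\qquad\gamma_{\alpha\beta}=\ip{H_\alpha}{H_\beta},
\]
with $H_\alpha$ horizontal and $\mathcal A_\alpha\in\mathfrak g$. Invariant functions are integrated against $v\sqrt{\det\gamma}\,dt$. When the orbit of $x_i$ meets the chart, we may assume that $x_i=y(t_i)$, since this only reparametrizes~$\Gamma$. Fix $z=y(t)$ and put $\xi_i=(t_i-t)/h$.

By the Poisson limit theorem, the configuration $\{\xi_i\}$ converges, in total variation on bounded sets, to the process of the model $(\rho(z),\gamma(t))$. The configurations seen from two different orbits are asymptotically independent.

Next, substitute $A=e^{hT}$. Then
\[
Y=\sum_\alpha\xi_{i,\alpha}H_\alpha+\Big(T+\sum_\alpha\xi_{i,\alpha}\mathcal A_\alpha\Big)z+o(1),
\]
and the two main terms are orthogonal. Since $|Az-z|\ge c\dist(A,I)$, Laplace's method applies, uniformly for bounded $\xi_i$ and $t$ in a compact set. It shows that, given $i$, the vector $Y$ converges with all its moments to $\sum_\alpha\xi_{i,\alpha}H_\alpha$ plus a centered vertical Gaussian of covariance $I/4$. It also gives
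\begin{equation}\label{eq:laplace}
p_i=\frac{2^{q/2}}{\rho}e^{-2\xi_i^T\gamma\xi_i}+o(1),\qquad\tilde u_i(z)=u_i-h\sum_\alpha\xi_{i,\alpha}\,dU(\mathcal A_\alpha)u_i+o(h)|u_i| .
\end{equation}

Indices with $r_i\le R$ have $|\xi_i|\le CR$ for large~$N$. By~\eqref{eq:Pupper}, the expected contribution of the other indices to $P$ tends to zero as $R\to\infty$, uniformly in~$N$. Consequently, the weighted sums over $i$ used below converge jointly in law to their counterparts in the model. The next lemma turns this into convergence of integrals.

\begin{lemma}\label{lem:LLN}
Let $\Phi_N$ be random functions on a compact set $K\subset\man$, such that the family $\{\mathbf 1_{\Omega_N}\Phi_N(z)\}_{N,z}$ is uniformly integrable. Suppose that, for almost every $(z,z')$, the pair $(\Phi_N(z),\Phi_N(z'))$ converges in law to an independent pair with means $\Phi(z),\Phi(z')$. Then $\int_K\varphi\Phi_N\to\int_K\varphi\Phi$ in probability, for every bounded measurable~$\varphi$.
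\end{lemma}
\begin{proof}
Truncate $\mathbf 1_{\Omega_N}\Phi_N$ at a fixed level. By dominated convergence, the mean of the resulting integral converges and its variance tends to zero. Uniform integrability removes the truncation.
\end{proof}

Given $\tau>0$, call a chart \emph{$\tau$-adapted} if it comes with local functions $\chi_\alpha$ and, under~\eqref{H}, with cycle fields $\Xi_\alpha$, such that throughout the chart
\begin{equation}\label{eq:adapted}
\mathsf B(\rho,\gamma)\le(\sigma+\tau)\gamma^{-1},\qquad\mathsf G(\rho,\gamma)\le(1+\tau)\sigma^{-1}\gamma .
\end{equation}
For $q=1$ we require only the first inequality. Under~\eqref{H}, or if $q=1$, every free point lies in such a chart. To see this, make $\gamma=I$ at that point, apply Lemma~\ref{lem:cell} there, and shrink the chart using the continuity of $\mathsf B$, $\mathsf G$ and~$\sigma$.

\subsection{The upper bound}
\begin{lemma}\label{lem:upper}
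Assume~\eqref{H} or $q=1$. Let $\mathcal F$ be a finite-dimensional space of smooth equivariant maps with compact support in $\man_0$, and let $\tau'>0$. There are random linear maps $f\mapsto u_f$ from $\mathcal F$ to block $\ell$ such that, in probability, $\|u_f\|_N^2\to\|f\|_w^2$, and $\En_N(u_f)$ tends to a number not exceeding $\En(f)+\tau'\|f\|_w^2$.
\end{lemma}
\begin{proof}
Choose finitely many disjoint invariant open sets, each covered by a $\tau$-adapted chart, whose complement has volume at most~$\tau$. Let $0\le\zeta\le1$ be smooth and invariant, with compact support in their union. Define
\[
u_f(i,A)=f(Ax_i)+h\,\zeta(x_i)\,U(A)\sum_\alpha\chi_\alpha\big(\{(t_j-t_i)/h\}_j\big)\,df_{x_i}(H_\alpha),
\]
using the chart assigned to~$x_i$. Outside a compact invariant neighborhood $K\subset\man_0$ of the supports, the integrands of $\En_N$ and $\|\cdot\|_N^2$ are $O(e^{-c/\epsilon})$. On $K$ they are at most $CP^2$, because $|u_f-f(z)|\le Ch(1+|Y|)$. Thus, Lemma~\ref{lem:LLN} applies.

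The limiting mean of $p^2E_z|u_f|^2$ is $w|f|^2$. Given $i$, the variable $(u_f-f(z))/h$ converges to $\sum_\alpha(\xi_{i,\alpha}+\zeta\chi_\alpha)df(H_\alpha)$ plus the image under $df$ of the vertical Gaussian. The latter has variance $|\nabla^Vf|^2/4$. Hence the limiting mean of $e(u_f)$ is
\[
w|\nabla^Vf|^2+\sum_{\alpha,\beta}\mathsf B^\zeta_{\alpha\beta}\ip{df(H_\alpha)}{df(H_\beta)},
\]
where $\mathsf B^\zeta$ is the Gram matrix of the fields $\xi_\alpha+\zeta\chi_\alpha$. The sum equals $|\nabla^Hf|^2$ where $\zeta=0$. It is at most $(\sigma+\tau)|\nabla^Hf|^2$ where $\zeta=1$, and at most $(1+\tau)|\nabla^Hf|^2$ everywhere, by convexity. Choose $\zeta$ so that $\{\zeta<1\}$ has volume at most $2\tau$, and take $\tau$ small.
\end{proof}

Under~\eqref{H}, the core property in Theorem~\ref{thm:geometry}, Lemmas~\ref{lem:factor} and~\ref{lem:upper}, polarization and the min-max principle give
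\begin{equation}\label{eq:upper}
\Prob\big(\tfrac4\epsilon\tilde\lambda_{k,\ell}>\lambda_{k,\ell}+\tau'\big)\to0\qquad\text{for every }\tau'>0 .
\end{equation}

\subsection{The lower bound}
Assume~\eqref{H}. In an adapted chart, set
\[
J^0_{\alpha,i}=4\theta_i\big(E_z[\ip Y{H_\alpha}\mid i]-E_z\ip Y{H_\alpha}\big),\qquad J_{\alpha,i}=J^0_{\alpha,i}+\Xi_{\alpha,i},
\]
where $\Xi_{\alpha,i}$ is the cycle field evaluated on the configuration $\{\xi_j\}$ at~$\xi_i$. Note that $\sum_iJ_{\alpha,i}=0$. By Section~\ref{sec:local}, the limits
\begin{equation}\label{eq:three}
p^2\rightharpoonup w,\qquad\sum_i\frac{J_{\alpha,i}J_{\beta,i}}{4p\,p_i}\rightharpoonup\mathsf G_{\alpha\beta},\qquad p^{-2}\sum_i\theta_i\Var_z\big(\ip Y{H_\alpha}\mid i\big)\rightharpoonup0
\end{equation}
hold in probability against each compactly supported continuous function. The first holds on $\man_0$, and the other two in the chart. Indeed, the three quantities are locally bounded by $C(Z+P^2)$, so Lemmas~\ref{lem:moments} and~\ref{lem:LLN} apply.

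For each $\tau=1/j$, fix a countable cover of the free points by $\tau$-adapted charts. Fix $m$ as in Lemma~\ref{lem:moments}, with $m>d/2$ if $q\ge3$. Call a deterministic sequence of data sets, with $N\to\infty$, \emph{good} if
\begin{itemize}
\item $\Omega_N$ holds along the sequence;
\item $Z$ is bounded in $L^m_{\rm loc}(\man_0)$, and $P$ is bounded in $L^j_{\rm loc}(\man_0)$ for every $j$;
\item the limits~\eqref{eq:three} hold for all the chosen charts and all test functions.
\end{itemize}
If events $B_N$ satisfy $\limsup\Prob(B_N)>0$, then they occur along some good sequence. To see this, pass to a subsequence on which $\Prob(B_N)\ge2c$, and on which~\eqref{eq:three} holds almost surely for a countable dense set of test functions. By Markov's inequality, we can fix constants so that $\Omega_N$ and the countably many norm bounds hold together with probability at least $1-c$. With probability at least $c$, these events and $B_N$ then occur together infinitely often. The norm bounds extend~\eqref{eq:three} to all test functions.

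\begin{lemma}\label{lem:lower}
Along a good sequence, let $u=u_N$ lie in block $\ell$, with $\|u\|_N^2+\En_N(u)$ bounded. Then, along a subsequence, $\bar u$ converges in $L^2_{\rm loc}(\man_0)$ to some $f$ in the form domain of $\Delta_\kappa^\ell$. Moreover, $\|f\|_w\le\liminf\|u\|_N$, and for every $\Lambda<\Lambda_\ell$,
\begin{equation}\label{eq:liminf}
\liminf\big(\En_N(u)-\Lambda\|u\|_N^2\big)\ge\En(f)-\Lambda\|f\|_w^2 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Compactness.} For a tangent vector $H$, differentiating~\eqref{eq:interp} gives
\begin{equation}\label{eq:gradient}
d\bar u(H)=\frac4h\Cov_z\big(u,\ip YH\big).
\end{equation}
Hence $|\bar u|^2+|\nabla\bar u|^2\le Z\,(p^2|\bar u|^2+4e(u))$. By H\"older's inequality, $\bar u$ is bounded in $W^{1,2m/(m+1)}_{\rm loc}(\man_0)$. A subsequence converges weakly in this space to an equivariant $f$, and by the Rellich--Kondrachov theorem it converges strongly in $L^t_{\rm loc}$ for some $t>2$. For $q\ge3$ this uses $m>d/2$. For $q=2$, we apply the theorem to $\bar u\circ y$ in two variables, where $m>1$ suffices, and use equivariance. Now $p^2\rightharpoonup w$ in every $L^j_{\rm loc}$. Thus, for each compact $K\subset\man_0$ and each continuous field $\mathsf H_z$ of Hermitian forms,
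\begin{equation}\label{eq:zeroorder}
\int_Kp^2\,\mathsf H_z(\bar u)\,dz\to\int_Kw\,\mathsf H_z(f)\,dz .
\end{equation}
Together with~\eqref{eq:mass}, this gives $\|f\|_w\le\liminf\|u\|_N$.

\emph{The horizontal energy.} Work in one of the chosen $\tau$-adapted charts, and let $\varphi_\alpha\in C_c^\infty(O;\C^{d_\ell})$. Since $\sum_iJ_{\alpha,i}=0$, completing the square for each $i$ gives
\begin{equation}\label{eq:dual}
e^H\ge2\sum_\alpha\Big\langle\varphi_\alpha,\frac1h\sum_iJ_{\alpha,i}\tilde u_i\Big\rangle-\sum_{\alpha,\beta}\ip{\varphi_\alpha}{\varphi_\beta}\sum_i\frac{J_{\alpha,i}J_{\beta,i}}{4p\,p_i}.
\end{equation}
We show that $h^{-1}\sum_iJ_{\alpha,i}\tilde u_i\to df(H_\alpha)$ in the sense of distributions on~$O$. By~\eqref{eq:gradient} and the law of total covariance,
\[
\Big|d\bar u(H_\alpha)-\frac1h\sum_iJ^0_{\alpha,i}\tilde u_i\Big|\le2\,e(u)^{1/2}\Big(p^{-2}\sum_i\theta_i\Var_z\big(\ip Y{H_\alpha}\mid i\big)\Big)^{1/2}.
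\]
By~\eqref{eq:three}, the right-hand side tends to zero in $L^1_{\rm loc}$. It remains to show that a field of the form~\eqref{eq:cycle} contributes nothing. Tested against a smooth compactly supported $\varphi$, its contribution is
\begin{equation}\label{eq:cycleterm}
\frac1h\sum_{i,j}\phi_{ij}\int\psi\Big(\frac{t_i-t}h\Big)\big\langle\varphi(t),\tilde u_j(y(t))-\tilde u_i(y(t))\big\rangle\,dt .
\end{equation}
The coefficients $\phi_{ij}$ are bounded and do not depend on~$t$. Only terms with $|t_i-t|+|t_j-t|\le Ch$ occur, and for them $p_i,p_j\ge c$. By~\eqref{eq:laplace}, moving $t$ to $t_i$ multiplies both $\tilde u_i$ and $\tilde u_j$ by the same matrix $I+O(h)$, up to relative errors $o(h)$. Thus, the inner product in~\eqref{eq:cycleterm} differs from its value at $t=t_i$ by
\[
O(h)|\tilde u_j-\tilde u_i|+o(h)\big(|\tilde u_i|+|\tilde u_j|\big).
\]
The value at $t_i$ contributes zero, because $\int\psi=0$. For a fixed compact $K\subset\man_0$, we therefore bound~\eqref{eq:cycleterm} by
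\[
C\int_K\sum_{i,j}p_ip_j\big(|\tilde u_j-\tilde u_i|+o(1)|\tilde u_i|\big)\le C\|p\|_{L^2(K)}\big(h\,\En_N(u)^{1/2}+o(1)\|u\|_N\big)\to0 .
\]

Now integrate~\eqref{eq:dual}, pass to the limit using~\eqref{eq:three} and~\eqref{eq:adapted}, and take the supremum over the~$\varphi_\alpha$. For every invariant open set $\mathcal O$ covered by the chart, we get $\liminf\int_{\mathcal O}e^H\ge(1+\tau)^{-1}\int_{\mathcal O}\sigma|\nabla^Hf|^2$. The free points have full measure. Summing over finite disjoint families of such sets and letting $\tau\to0$, we conclude that
\begin{equation}\label{eq:horizontal}
\liminf\int_{\mathcal O}e^H\ge\int_{\mathcal O}\sigma|\nabla^Hf|^2\qquad\text{for every invariant open }\mathcal O\subset\man_0 .
\end{equation}

\emph{The vertical energy.} By Lemmas~\ref{lem:CR} and~\ref{lem:moments}, for each $\delta>0$ we eventually have $e^V\ge p^2Q_z^\delta(\bar u)$ on all of~$\man$. Let $K=\{v\ge\delta'\}$ with $\delta'$ small. By~\eqref{eq:barrier}, eventually $e^V\ge\Lambda p^2|\bar u|^2$ outside~$K$. On $K$, apply~\eqref{eq:zeroorder} with $\mathsf H=Q^\delta$ and let $\delta\to0$. Together with~\eqref{eq:mass} and~\eqref{eq:horizontal}, this gives
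\[
\liminf\big(\En_N(u)-\Lambda\|u\|_N^2\big)\ge\int_{\man_0}\sigma|\nabla^Hf|^2+\int_Kw\big(|\nabla^Vf|^2-\Lambda|f|^2\big).
\]
Letting $\delta'\to0$ proves~\eqref{eq:liminf}. In particular, $\En(f)<\infty$, so $f$ lies in the form domain.
\end{proof}

\subsection{Convergence of eigenvalues and eigenvectors}
Let $u^1,\dots,u^k$ be the first $k$ eigenvectors in block $\ell$, orthonormal for the Hermitian form $c_N\ip u{Du}$. By Lemma~\ref{lem:factor}, they are asymptotically orthonormal for~$\|\cdot\|_N$.

Suppose that $\frac4\epsilon\tilde\lambda_{k,\ell}\le\mu<\lambda_{k,\ell}$ along a good sequence. Choose $\Lambda\in(\mu,\lambda_{k,\ell})$, so that $\Lambda<\Lambda_\ell$ by Theorem~\ref{thm:geometry}. Pass to a subsequence on which each $\bar u^j$ has a limit~$f^j$. For every unit vector $(b_j)\in\C^k$, Lemma~\ref{lem:lower} shows that $f=\sum b_jf^j$ satisfies
\[
\En(f)-\Lambda\|f\|_w^2\le\mu-\Lambda<0 .
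\]
Thus, the $f^j$ span a $k$-dimensional space on which the Rayleigh quotient is less than $\Lambda<\lambda_{k,\ell}$. This is impossible, so $\Prob(\frac4\epsilon\tilde\lambda_{k,\ell}\le\mu)\to0$. With~\eqref{eq:upper}, this proves part~1.

For part~2, it suffices to consider a good sequence along which the first $k$ eigenvalues converge as in part~1, and each $\bar u^j$ has a limit~$f^j$. Choose $\Lambda\in(\lambda_{k,\ell},\Lambda_\ell)$. By Lemma~\ref{lem:lower}, the Gram matrix of the $f^j$ is at most $I$, and
\[
\En(f^j)+\Lambda\big(1-\|f^j\|_w^2\big)\le\lambda_{j,\ell}.
\]
Suppose that $f^1,\dots,f^{j-1}$ are orthonormal eigenfunctions for the first $j-1$ eigenvalues. The bound on the Gram matrix forces $f^j$ to be orthogonal to them, so $\En(f^j)\ge\lambda_{j,\ell}\|f^j\|_w^2$. Since $\Lambda>\lambda_{j,\ell}$, we get $\|f^j\|_w=1$ and $\En(f^j)=\lambda_{j,\ell}$. Hence $f^j$ is an eigenfunction, and part~2 follows by induction.

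For part~3, Lemma~\ref{lem:CR} always applies with $\delta_0=\operatorname{diam}(\man)\max_\man|z|$. We have $Q_z^{\delta_0}(b)\ge c\,\mathsf c_\ell|b|^2$, where $\mathsf c_\ell$ is the Casimir eigenvalue of $U^\ell$ and $c$ does not depend on~$\ell$. Thus, $\lambda_{1,\ell}\ge c\,\mathsf c_\ell$, and~\eqref{eq:mass} gives $\|u\|_N^2\le(C/\mathsf c_\ell+\epsilon/4)\En_N(u)$ on block~$\ell$. Only finitely many $\mathsf c_\ell$ lie below any bound, since they are eigenvalues of the Laplacian on~$G$. By Lemma~\ref{lem:factor}, a fixed finite set of blocks therefore accounts for both spectra below any given level, for all large~$N$. Part~3 now follows from part~1. \qed

\section{Proofs of Theorems~\ref{thm:one} and~\ref{thm:correct}}\label{app:rest}
\begin{proof}[Proof of Theorem~\ref{thm:one}]
The function $Q=\sup_\delta Q^\delta$ is lower semicontinuous, so $\nu_\ell$ attains its minimum at some~$x_0$. Let $0\le\Lambda<\nu_\ell(x_0)$. As in~\eqref{eq:barrier}, there is $\delta>0$ with $Q_z^\delta(b)\ge\Lambda|b|^2$ on all of~$\man$. On $\Omega_N$ and for large $N$, Lemmas~\ref{lem:CR} and~\ref{lem:moments} and~\eqref{eq:mass} give
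\[
\En_N(u)\ge\Lambda\big(\|u\|_N^2-\tfrac\epsilon4\En_N(u)\big).
\]
By Lemma~\ref{lem:factor}, this is the lower bound. For the upper bound, take $k$ of the maps $f_r$ of Appendix~\ref{app:geometry}, centered at $x_0$, with small radii and disjoint supports. Since $\sigma=0$, by~\eqref{eq:bump} the Rayleigh quotient on their span is at most $\nu_\ell(x_0)+o(1)$ as the radii tend to zero. Apply Lemma~\ref{lem:upper} to this span.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Since $\Sigma=\emptyset$, the functions $\sigma^{-1}$ and $w^{-1}$ and the forms $Q_z$ are continuous on~$\man$. If a continuous function is inserted in the integral~\eqref{eq:factor}, then for $|x-x'|\le\epsilon^{1/3}$ the result is its value at $x$, up to $o(1)$. Hence, by the proof of Lemma~\ref{lem:factor}, the numerator and the denominator of~\eqref{eq:corrected}, multiplied by $c_N$, equal
\[
\int\sigma^{-1}e(u)-\int p^2(\sigma^{-1}-w^{-1})\,Q_z(\bar u)\qquad\text{and}\qquad\int p^2w^{-1}|\bar u|^2,
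\]
up to errors $o(1)(\En_N(u)+\|u\|_N^2)$. In particular, upper bounds on these two quantities bound $\En_N(u)+\|u\|_N^2$.

Along a good sequence with such bounds, let $f$ be a limit of $\bar u$ as in Lemma~\ref{lem:lower}. By~\eqref{eq:zeroorder} with $K=\man$, the denominator tends to $\int|f|^2$, and the subtracted term tends to $\int(w/\sigma-1)|\nabla^Vf|^2$. Applying~\eqref{eq:horizontal} to the superlevel sets of $\sigma^{-1}$, Fatou's lemma gives $\liminf\int\sigma^{-1}e^H\ge\int|\nabla^Hf|^2$. Lemma~\ref{lem:CR} and~\eqref{eq:zeroorder} give $\liminf\int\sigma^{-1}e^V\ge\int(w/\sigma)|\nabla^Vf|^2$. Thus, the lower limit of the numerator is at least $\int|\nabla f|^2$. Since the denominator converges, the first $k$ eigenvectors of~\eqref{eq:corrected} have orthonormal limits in $L^2(dx)$. The min-max principle gives the lower bound.

For the upper bound, let $\mathcal F$ be spanned by the first $k$ equivariant eigenfunctions of $\Delta_\man$, and take the maps $u_f$ of Lemma~\ref{lem:upper}. Lemma~\ref{lem:LLN} allows bounded weights. The limiting means computed in the proof of Lemma~\ref{lem:upper} therefore show that the denominator tends to $\int|f|^2$, and that the limit of the numerator exceeds $\int|\nabla f|^2$ by at most an arbitrarily small multiple of $\int|f|^2$.
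\end{proof}

\end{document}
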